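# Reinforcement Learning Is Polynomially Equivalent to Bandit Learning for Every Class of Transition Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online reinforcement learning (RL) when the unknown transition kernels lie in an arbitrary known class. No linearity, convexity, completeness or covering assumption is made. We prove that the Markov decision processes (MDPs) built on such a class are polynomially learnable at every horizon if and only if the bandit problems built on it are.

Both properties are governed by a one-step quantity, the *hiding number* $\mathfrak h(\epsilon)$. We give an algorithm whose average regret at horizon $H$ is $O(\epsilon H^2)$ after a number of episodes polynomial in $\mathfrak h(\epsilon)$, $H$, $1/\epsilon$ and the number of bits in one transition. Initial states may be chosen adaptively. Conversely, some bandit problem forces average regret $\Omega(\epsilon)$ for $\mathfrak h(\epsilon)/4$ rounds. The equivalence extends to discounted MDPs without resets. Neither bound involves the size or metric entropy of the class.

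## 1 Introduction

The statistical cost of RL is well understood when the dynamics are linear. Zhou, Gu and Szepesvári (2021) showed that the minimax regret of $d$-dimensional linear mixture MDPs over $T$ steps is $\tilde\Theta(dH\sqrt T)$ for large $d$ and $T$. Later work gave a horizon-free version (Zhou and Gu, 2022) and the same rate for linear MDPs (Agarwal et al., 2023; He et al., 2023).

Both halves of the argument of Zhou et al. (2021) concern bandits. Their algorithm treats each stage as a linear bandit whose payoff is the current value estimate, and their hard instance is a chain of bandits. It is not clear whether this correspondence depends on linearity. For general models there are many sufficient conditions for efficient learning. There is also the decision-estimation coefficient (DEC) of Foster et al. (2021a), whose upper and lower bounds differ by the cost of estimating the whole model. That cost can be exponential in the number of bits in a state. This leaves the following question.

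> *If the bandit problems generated by a class of transition kernels are easy, must RL with that class be easy?*

We show that the answer is yes for every class, where "easy" means polynomial sample complexity. Our contributions are the following.

- We define the hiding number $\mathfrak h(\epsilon)$, which counts the arms among which a good arm can be concealed. A bound on it yields short certificates that refute incorrect value functions without estimating the model (Section 4).
- We give an algorithm, REFUTE, with expected regret at most $140\epsilon H^2K+\mathrm{poly}(\mathfrak h(\epsilon),H,1/\epsilon,\iota)$ over $K$ episodes. Here $\iota$ is logarithmic in the sizes of the underlying spaces (Theorem 5.1).
- We prove that for every $K\le\mathfrak h(\epsilon)/4$, some bandit with $4K+1$ arms forces regret $\epsilon K/32$ (Theorem 5.4).
- We extend the upper bound to discounted MDPs. Polynomial learnability is therefore the same property for bandits, episodic MDPs and discounted MDPs (Corollary 6.2).

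We know of no earlier characterization of this kind for arbitrary kernel classes. As an application, linear dynamics modulo $q$ with a completely unknown noise law are polynomially learnable for all known rewards, although their eluder dimension and model entropy are both exponential.

The results are statistical. The algorithm is not computationally efficient, and the polynomial has high degree.

Section 2 discusses earlier work and Section 3 gives the definitions. Section 4 develops the tools. Sections 5 and 6 treat episodic and discounted MDPs, and Section 7 concludes. Proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathbf 1\{\cdot\}$ for an indicator. Total variation (TV) distance takes values in $[0,1]$. Logarithms are natural unless marked. $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithms.

## 2 Related Work

**RL with General Function Approximation.** Sufficient conditions for efficient RL include low Bellman rank (Jiang et al., 2017), low witness rank (Sun et al., 2019), bilinear structure (Du et al., 2021) and low eluder dimension (Ayoub et al., 2020; Wang et al., 2020; Jin et al., 2021). Our algorithm takes from Jiang et al. (2017) the idea of eliminating value functions through average Bellman errors. Its optimistic weights follow Zhang (2022).

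**Necessary and Sufficient Conditions.** The DEC determines sample complexity up to a model estimation factor (Foster et al., 2021a, 2023a). Model-free variants replace that factor in the upper bound by the entropy of a value class, using different coefficients (Foster et al., 2023b; Liu et al., 2025). Chen et al. (2024) close the gap up to polynomial factors when the class of observation laws is convex. Classes of trajectory laws are usually not convex, because a mixture of MDPs need not be Markov.

The hiding number descends from the star number (Hanneke and Yang, 2015; Foster et al., 2021b). It replaces single models by priors, as in the convex hull method of Le Cam (1973). Our certificates draw on sample compression (Littlestone and Warmuth, 1986), Occam's razor (Blumer et al., 1987) and the sampling argument of Clarkson (1995).

**RL versus Bandits.** Jiang and Agarwal (2018) asked whether long horizons make learning harder. Bandit-like rates are now known for tabular MDPs (Zhang et al., 2021) and linear mixture MDPs (Zhou and Gu, 2022). Kash et al. (2024) reduce fast-mixing tabular MDPs to bandits. These results are sharper than ours, but each concerns one model. The exponential lower bound of Weisz et al. (2021) is compatible with our result, since linearity of $Q^*$ is not a condition on each stage's kernel separately.

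## 3 Preliminaries

**Kernel classes.** Let $\mathcal X$ and $\mathcal Y$ be finite sets of inputs and outputs. A *kernel class* $\mathcal P$ is any nonempty set of Markov kernels $P(y\mid x)$. We always adjoin to $\mathcal X$ an *idle input* $\bot$, on which every kernel returns the same fixed output. It represents a step with known dynamics.

**Episodic MDPs.**

**Definition 3.1.** An episodic MDP *built on* $\mathcal P$ has finite state and action spaces $\mathcal S,\mathcal A$ and a horizon $H$. Taking action $a$ in state $s$ at stage $h$ generates
$$x\sim\xi_h(\cdot\mid s,a),\qquad y\sim P_h(\cdot\mid x),\qquad s'\sim\kappa_h(\cdot\mid s,a,x,y).$$
The agent observes $(x,y,s')$ and receives $r_h(s,a,x,y)\in[0,1]$. The components $\xi_h,\kappa_h,r_h$ are known. The kernels $P_1,\dots,P_H\in\mathcal P$ are unknown.

Ordinary model-based RL is the case $x=(s,a)$ and $s'=y$. The known components allow the unknown kernel to be part of a larger system. The minimax problem of Zhou et al. (2021) has the same freedom. Indeed, if $(x,y)$ is recorded in the state, attaching known components to a linear mixture of dimension $d$ gives a linear mixture of dimension $d+1$.

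Write $z=(s,a,x)\in\mathcal Z=\mathcal S\times\mathcal A\times\mathcal X$, and
$$[PG](z)=\sum_yP(y\mid x)G(z,y),\qquad[\kappa_hV](z,y)=\sum_{s'}\kappa_h(s'\mid z,y)V(s').$$
The optimal values satisfy $V^*_{H+1}=0$ and
$$V_h^*(s)=\max_a\ \mathbb E_{x\sim\xi_h(\cdot\mid s,a)}\big[P_h(r_h+\kappa_hV^*_{h+1})\big](s,a,x).$$

In episode $t$, the environment chooses $s_1^t$ using anything that has happened so far. The agent then chooses a policy $\pi^t$, and
$$\mathrm{Regret}(K)=\sum_{t=1}^K\big[V_1^*(s_1^t)-V_1^{\pi^t}(s_1^t)\big].$$

**Discounted MDPs.** Here $\xi,\kappa,r$ and $P$ do not depend on time, and the agent follows a single trajectory. Let $\gamma\in[0,1)$ be the discount factor and $\bar H=1/(1-\gamma)$. As in Zhou et al. (2021),
$$\mathrm{Regret}_\gamma(T)=\sum_{t=1}^T\big[V^*(s_t)-V_t^\pi(s_t)\big],$$
where $V_t^\pi(s_t)$ is the agent's expected discounted return from time $t$, given the history.

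**Bandits and the hiding number.** A *bandit built on* $\mathcal P$ is the case of one state and $H=1$. After rescaling rewards to payoffs $g=2r-1$, each action is an *arm* $u=(\nu,g)$. Here $\nu$ is a law on $\mathcal X$ and $g:\mathcal X\times\mathcal Y\to[-1,1]$. A *pull* returns $x\sim\nu$ and $y\sim P(\cdot\mid x)$. The mean of the arm is $\mu_P(u)=\mathbb E\,g(x,y)$.

**Definition 3.2.** Let $\epsilon\in(0,1]$. An *$\epsilon$-hiding configuration of size $n$* consists of arms $u_1,\dots,u_n$ and finitely supported priors $\lambda_0,\dots,\lambda_n$ on $\mathcal P$ such that, for every $i\in[n]$:

1. $\mu_P(u_i)\le-\epsilon$ on the support of $\lambda_0$, and $\mu_P(u_i)\ge0$ on the support of $\lambda_i$.
2. Draw $P$ once from a prior, and pull every arm other than $u_i$ exactly $n$ times. The laws of these data under $\lambda_0$ and $\lambda_i$ are within TV distance $1/2$.

The *hiding number* $\mathfrak h(\epsilon)$ is the largest size of such a configuration, or zero if none exists.

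Thus each arm could be good while the other arms give only weak evidence of it. Discarding data cannot increase TV distance, so every nonempty subset of the arms also forms a configuration.

## 4 Obstacles and New Technical Tools

### 4.1 Obstacles Beyond Linear Models

The following examples show what the hiding number measures.

**Proposition 4.1.**

(i) Suppose $\mathcal P$ is a linear mixture class, $P(y\mid x)=\langle\phi(y\mid x),\theta\rangle$, or a linear class, $P(y\mid x)=\langle\varphi(x),\theta(y)\rangle$, with known $d$-dimensional features. Then $\mathfrak h(\epsilon)\le d+4\sqrt d/\epsilon$.

(ii) Let $q\ge2$ and $d'\le d$. Let $\mathcal P$ consist of all kernels $y=\Theta x+\zeta$ from $\mathbb Z_q^d$ to $\mathbb Z_q^{d'}$, where the matrix $\Theta$ and the law of the independent noise $\zeta$ are arbitrary. Then $\mathfrak h(\epsilon)=\tilde O\big((d\log q)^6/\epsilon^8\big)$.

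(iii) For every $n\ge2$ there is a class with $\log(|\mathcal X||\mathcal Y|)=O(\log n)$ and $\mathfrak h(1)\ge n$ in which any two kernels are at TV distance at least $0.99$ on every non-idle input.

(iv) The threshold kernels $y=\mathbf 1\{x\ge\theta\}$, with $x,\theta\in[q]$, have $\mathfrak h(\epsilon)\le8/\epsilon$.

*Proof.* See Appendix A.4. ∎

Part (i), with $d=|\mathcal X||\mathcal Y|$, shows that $\mathfrak h(\epsilon)$ is always finite. A general algorithm faces three obstacles.

First, *regression on values can discard essential information*. In (ii), take $q=2$, no noise, and let $V$ indicate one nonzero output. On inputs supported on the first $d'$ coordinates, the functions $PV$ include zero and the indicator of every nonzero input. Their eluder dimension is at least $2^{d'}-1$.

Second, *the model may be too large to estimate*. The same class contains $\exp(\Omega(2^{d'}))$ noise laws at constant TV distance from one another. Part (iii) shows that distinguishing models in pairs is no substitute.

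Third, *an MDP does not present known arms*. The input law of a policy at stage $h$ depends on the unknown earlier kernels. We must rule out policies that have never been run, without knowing their input laws.

### 4.2 Leave-One-Out Tests

From now on, fix $\epsilon\in(0,1]$ and set
$$n=2\mathfrak h(\epsilon)+2,\qquad k=\big\lceil64n^3+2\epsilon^{-2}\log(128n)\big\rceil,\qquad\iota=\log\big(3|\mathcal Z||\mathcal Y|/\epsilon\big).$$

**Theorem 4.2.** For any arms $u_1,\dots,u_n$ there are statistics $\psi_1,\dots,\psi_n$ with values in $[-1,1]$, where $\psi_i$ depends only on $n$ pulls of each arm other than $u_i$, such that for every $P\in\mathcal P$:

(a) if $\mu_P(u_i)\ge0$, then $\mathbb E_P\psi_i\ge0$;

(b) if $\mu_P(u_i)\le-\epsilon$ for all $i$, then $\frac1n\sum_i\mathbb E_P\psi_i\le-\frac14$.

*Proof.* See Appendix A.1. ∎

We fix such statistics once for every ordered tuple of arms. They may use any information in the outputs.

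### 4.3 Short Certificates and Covering

We replace an unknown input law by a short sample from it. There are few enough samples to test all of them, including those that we never observe.

**Lists.** An *item* is a pair $(x,g)$ with $x\in\mathcal X$ and $g:\mathcal Y\to[-1,1]$. A *list* $w$ is a sequence of $k$ items $(x_j,g_j)$. It defines an arm whose input law is the empirical law of the $x_j$, and whose payoff at $x$ averages the $g_j$ with $x_j=x$. Hence
$$\mu_P(w)=\frac1k\sum_{j=1}^k\sum_yP(y\mid x_j)g_j(y).$$
A *labeled list* attaches an output $y_j$ to each item. A *line-up* $\ell$ is a sequence of $n-1$ labeled lists.

**Scores.** The *score* $\Psi(w;\ell)\in[-1,1]$ is the expected result of the following procedure.

1. Insert $w$ among the lists of $\ell$ at a uniform position $i\in[n]$. This gives $n$ ordered arms.
2. From each list of $\ell$, sample $n$ labeled entries uniformly with replacement.
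3. Evaluate $\psi_i$, treating these entries as pulls.

The score is a known deterministic function. It uses no labels for $w$.

**Certificates.** Let $\mathcal U$ be a finite indexed family of lists. A *certificate over* $\mathcal U$ is a sequence $D$ of $R=\lceil2^{13}\log(4|\mathcal U|)\rceil$ line-ups whose lists belong to $\mathcal U$. Thus
$$\log(\text{number of certificates})\le nR\log\big(|\mathcal U||\mathcal Y|^k\big).\tag{1}$$
Let $\Psi_D(w)$ be the average score of $w$ over these line-ups. We say that $D$ *rejects* $w$ if $\Psi_D(w)<-1/8$.

For a law $\Lambda$ of labeled lists from $\mathcal U$, put $\Psi_\Lambda(w)=\mathbb E_{\ell\sim\Lambda^{n-1}}\Psi(w;\ell)$. We say that $D$ *summarizes* $\Lambda$ if $|\Psi_D-\Psi_\Lambda|\le1/64$ on $\mathcal U$. Such a certificate always exists: by Hoeffding's inequality, $R$ independent line-ups fail with probability at most $2|\mathcal U|\exp(-R/2^{13})\le1/2$.

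Finally, let $\Lambda^P$ be the law obtained by drawing a list from $\Lambda$ and redrawing all its labels independently from $P$.

**Lemma 4.3.** Let $P\in\mathcal P$, and let $D$ summarize $\Lambda$. Suppose that

(i) $\Pr_{w\sim\Lambda}[\mu_P(w)>-\epsilon]\le1/(128n)$, and

(ii) $|\Psi_\Lambda-\Psi_{\Lambda^P}|\le1/64$ on $\mathcal U$.

Then $D$ rejects no $w\in\mathcal U$ with $\mu_P(w)\ge0$, and it rejects $w\sim\Lambda$ with probability at least $1/16$.

*Proof.* See Appendix A.2. ∎

A first consequence is that each Bellman backup has a small cover, even if $\mathcal P$ has none.

**Corollary 4.4.** For every $G:\mathcal Z\times\mathcal Y\to[0,1]$ there is a set $\mathcal Q(G)$ of functions $\mathcal Z\to[0,\max G]$, with $\log|\mathcal Q(G)|=O(nk\iota^3)$, such that every $P\in\mathcal P$ has some $Q\in\mathcal Q(G)$ satisfying
$$[PG]-2\epsilon\le Q\le[PG]\quad\text{on }\mathcal Z.$$

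*Proof.* See Appendix A.3. ∎

## 5 Exploration in Episodic MDPs

### 5.1 The Algorithm

**Candidates.** A *candidate* is a sequence $f=(Q_1^f,\dots,Q_H^f)$ constructed backward from $V^f_{H+1}=0$. At stage $h$, put $G_h^f=r_h+\kappa_hV_{h+1}^f$. Choose any $Q_h^f$ with $Q_h^f/H\in\mathcal Q(G_h^f/H)$, and set
$$V_h^f(s)=\max_a\ \mathbb E_{x\sim\xi_h(\cdot\mid s,a)}Q_h^f(s,a,x).$$
By induction, these functions take values in $[0,H-h+1]$. Let $\pi^f$ choose a maximizing action, and let $\mathcal F$ be the set of candidates. Define the normalized Bellman residual
$$g_h^f(z,y)=\big(G_h^f(z,y)-Q_h^f(z)\big)/H\in[-1,1].$$
Applying Corollary 4.4 to $P_H,\dots,P_1$ in turn gives $f^*\in\mathcal F$ with
$$[P_hg_h^{f^*}]\ge0\ \text{ for all }h,\qquad V_1^{f^*}\ge V_1^*-2\epsilon H^2.\tag{2}$$

**Refuting a candidate.** Let $\mathcal U_h$ be indexed by $\mathcal F\times\mathcal Z^k$. The index $(f,z_1,\dots,z_k)$ denotes the list with items $(x_j,g_h^f(z_j,\cdot))$, where $x_j$ is the input in $z_j$. For a certificate $D$ over $\mathcal U_h$, define
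$$E_{h,D}=\{f\in\mathcal F: D\text{ rejects }(f,z_1,\dots,z_k)\text{ for some }z_1,\dots,z_k\}.$$
By (2), every list of $f^*$ has nonnegative mean. It is therefore safe to search over all lists, and we never need to know where $\pi^f$ goes.

**Parameters.** By Corollary 4.4, there is an absolute constant $C_0\ge1$ such that $L=C_0Hnk\iota^3$ bounds $\log(|\mathcal U_h||\mathcal Y|^k)$. For a sufficiently large absolute constant $C$, set
$$N=\lceil CnL^2/\epsilon^2\rceil,\qquad m=\lceil Cn^3k^2L\rceil,\qquad B=\lceil L/\epsilon^2\rceil,\qquad K_0=2mNB.$$

**Algorithm 1 (REFUTE).** Repeat the following run of $K_0$ episodes. Set $\omega_1\equiv1$ on $\mathcal F$. For each block $b=1,\dots,B$:

1. Let $p_b\propto\omega_b$. Choose a *pool* $f_1,\dots,f_N\in\mathcal F$ whose average matches the $p_b$-expectation within $\epsilon$ for all the functions
$$f\mapsto V_1^f(s)/H\quad(s\in\mathcal S),\qquad f\mapsto\mathbf 1\{f\in E_{h,D}\}\quad(\text{all }h,D).$$
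2. For each of $2mN$ episodes $t$, observe $s_1^t$, draw $i_t$ uniformly from $[N]$, and run $\pi^{f_{i_t}}$. Let $T_i$ be the episodes of this block with $i_t=i$.
3. For each $h$, let $I_h$ contain the indices $i$ with $|T_i|\ge m$ and
$$\frac1{|T_i|}\sum_{t\in T_i}g_h^{f_i}(z_h^t,y_h^t)\le-3\epsilon.$$
4. For each nonempty $I_h$, define a law $\Lambda_h$ as follows. Draw $i$ uniformly from $I_h$, and draw $t_1,\dots,t_k$ independently and uniformly from $T_i$. Return the list $(f_i,z_h^{t_1},\dots,z_h^{t_k})$ with labels $y_h^{t_1},\dots,y_h^{t_k}$. Choose a certificate $D_h$ that summarizes $\Lambda_h$.
5. Let $E_b$ be the union of the sets $E_{h,D_h}$. If $p_b(E_b)=1$, replace it by the empty set. Update
$$\omega_{b+1}(f)=\omega_b(f)\,\mathbf 1\{f\notin E_b\}\,e^{\epsilon v_b(f)},\qquad v_b(f)=\frac1{2mNH}\sum_{t\text{ in block }b}V_1^f(s_1^t).$$

By (1), step 1 involves $\exp(O(nL^2))$ functions. Hoeffding's inequality shows that $N$ independent draws from $p_b$ form a valid pool with positive probability, so a pool exists.

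### 5.2 Regret Upper Bound

**Theorem 5.1.** For every kernel class $\mathcal P$, every episodic MDP built on it, every rule for choosing initial states and every $K$, REFUTE satisfies
$$\mathbb E\,\mathrm{Regret}(K)\le140\,\epsilon H^2K+HK_0,$$
where
$$K_0=O\big(H^4n^8k^6\iota^{12}/\epsilon^4\big)=\mathrm{poly}\big(\mathfrak h(\epsilon),H,1/\epsilon,\iota\big).$$

*Proof sketch.* The exponential weights make the pool predict nearly as much value as $f^*$. A member that earns much less than it predicts lies in some $I_h$. By Lemma 4.3, the certificate $D_h$ refutes a sixteenth of $I_h$ and spares $f^*$. The pool represents $p_b$ on every set that a certificate can define, so a comparable share of the total weight is removed. This cannot happen often. Appendix B.1 gives the full proof. ∎

**Remark 5.2.** The dependence on $\log|\mathcal S|$ cannot be removed. Take the thresholds of Proposition 4.1(iv), with $q$ a power of two and $H=1$. Let the state be the input, and reward a correct guess of the output. If $\theta$ is uniform and initial states are chosen by bisection, the expected regret is $K/2$ for all $K\le\log_2q$ (cf. Littlestone, 1988). The bound on the hiding number does not depend on $q$.

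**Remark 5.3.** Storing the episode's history in the state multiplies $\iota$ by $O(H)$. The theorem therefore covers any known bounded reward on trajectories. Unknown rewards with finitely many values can be included in the output $y$.

### 5.3 Lower Bound

**Theorem 5.4.** If $1\le K\le\mathfrak h(\epsilon)/4$, there is a bandit built on $\mathcal P$ with $4K+1$ arms such that every algorithm has
$$\mathbb E\,\mathrm{Regret}(K)\ge\epsilon K/32$$
for some $P\in\mathcal P$.

*Proof.* See Appendix B.2. ∎

**Remark 5.5.** Together, the two theorems need only a weak bandit guarantee. Suppose that, for a single $K_1$, every bandit with $4K_1+1$ arms admits expected regret below $\epsilon K_1/32$ in $K_1$ rounds. Then $\mathfrak h(\epsilon)<4K_1$. Every MDP built on the class then admits average regret $O(\epsilon H^2)$ after $\mathrm{poly}(K_1,H,1/\epsilon,\iota)$ episodes.

## 6 Exploration in Discounted MDPs

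### 6.1 The Algorithm

Let $\epsilon\le1/e$ and $H=\lceil\bar H\log(1/\epsilon)\rceil$. Add an absorbing state $\dagger$ with idle input and zero reward, and replace $\kappa$ by $\gamma\kappa+(1-\gamma)\delta_\dagger$. This gives an episodic MDP $M'$ of horizon $H$ built on $\mathcal P$.

The agent runs REFUTE on $M'$ and uses its own coins for the moves to $\dagger$. It simulates steps at $\dagger$ without acting. Each new episode starts from the current real state, which is allowed because Theorem 5.1 permits adaptive initial states.

### 6.2 Upper Bound and the Equivalence

**Theorem 6.1.** For every discounted MDP built on $\mathcal P$, this algorithm satisfies
$$\mathbb E\,\mathrm{Regret}_\gamma(T)\le141\,\epsilon H^3T+2H^2K_0,$$
where $K_0$ is computed for $M'$.

*Proof.* See Appendix C.1. ∎

Now let $(\mathcal P_d)_{d\ge1}$ be any sequence of kernel classes with $\log(|\mathcal X_d||\mathcal Y_d|)\le\mathrm{poly}(d)$. Call a family of problems built on these classes *polynomially learnable* if the following holds for every $\alpha\in(0,1)$. Expected average regret at most $\alpha$ is attainable, uniformly over the unknown kernels, whenever the number of rounds exceeds a fixed polynomial in $d$, $1/\alpha$, $\log(|\mathcal S||\mathcal A|)$ and the horizon $H$ or $\bar H$.

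**Corollary 6.2.** The following are equivalent.

(a) The hiding number of $\mathcal P_d$ is at most $\mathrm{poly}(d,1/\epsilon)$.

(b) The bandits built on $(\mathcal P_d)$ are polynomially learnable.

(c) The episodic MDPs built on $(\mathcal P_d)$ are polynomially learnable.

(d) The discounted MDPs built on $(\mathcal P_d)$ are polynomially learnable.

*Proof.* See Appendix C.2. ∎

## 7 Conclusion and Open Problems

For every class of transition kernels, any obstruction to polynomial learning already appears at horizon one. It takes the form of many arms, each of which could be good without the others revealing it. In this qualitative sense, the correspondence between RL and bandits in Zhou et al. (2021) does not depend on linearity.

Two limitations remain. First, we have not optimized the polynomial, and for linear models it is far worse than the known minimax rates. Second, the lower bound takes the worst case over the known components. A particular MDP can be easy despite a large hiding number, for example when its dynamics allow few distinct input laws. Finding the best degree, and a characterization for fixed known components, are natural next problems.

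## Appendix A Proofs for Section 4

### A.1 Proof of Theorem 4.2

We use the minimax theorem in the following form (Sion, 1958). For a bilinear function on a product of nonempty convex subsets of finite-dimensional spaces, one of them compact, the infimum and supremum can be exchanged. Priors enter below only through laws of finitely many pulls, so this form applies.

Define
$$\mathcal H_i=\{P\in\mathcal P:\mu_P(u_i)\ge0\},\qquad\mathcal H_0=\{P\in\mathcal P:\mu_P(u_i)\le-\epsilon\text{ for all }i\}.$$
Let $\mathcal K_i$ be the set of $[-1,1]$-valued functions $\psi$ of the pulls of the arms other than $u_i$ such that $\mathbb E_P\psi\ge0$ for all $P\in\mathcal H_i$. It is compact and convex, and it contains zero.

If $\mathcal H_0$ is empty, take every $\psi_i=0$. Otherwise, by the minimax theorem, it suffices to fix a finitely supported prior $\lambda_0$ on $\mathcal H_0$ and find $\psi_i\in\mathcal K_i$ with $\frac1n\sum_i\mathbb E_{\lambda_0}\psi_i\le-1/4$.

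Call $i$ *hidden* if some finitely supported prior on $\mathcal H_i$ gives the other arms' pulls a law within TV distance $1/2$ of their law under $\lambda_0$. At most $\mathfrak h(\epsilon)$ indices are hidden. Otherwise, keeping $\mathfrak h(\epsilon)+1$ hidden arms and that many pulls of each would give a larger configuration. Set $\psi_i=0$ for hidden indices.

Suppose that $i$ is not hidden. If $\mathcal H_i$ is empty, take $\psi_i=-1/2$. Otherwise,
$$\inf_{\lambda\text{ on }\mathcal H_i}\ \max_{0\le\chi\le1}\big(\mathbb E_\lambda\chi-\mathbb E_{\lambda_0}\chi\big)\ge\tfrac12.$$
The minimax theorem gives a single $\chi$ with $\mathbb E_P\chi\ge\mathbb E_{\lambda_0}\chi+1/2$ for all $P\in\mathcal H_i$. In particular, $\mathbb E_{\lambda_0}\chi+1/2\le1$. Hence $\psi_i=\chi-\mathbb E_{\lambda_0}\chi-1/2$ belongs to $\mathcal K_i$.

In both cases $\mathbb E_{\lambda_0}\psi_i=-1/2$. At least half of the indices are not hidden, which proves the claim. ∎

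### A.2 Proof of Lemma 4.3

Suppose that the labels of a line-up are drawn independently from $P$. The entries sampled in the definition of $\Psi$ can be coupled with true pulls so that they agree unless some entry is sampled twice. This has probability at most $n^3/(2k)\le1/128$. Replacing the entries by true pulls therefore changes the expected score by at most $1/64$.

If $\mu_P(w)\ge0$, Theorem 4.2(a) applies for every position and every choice of the other lists. Thus $\Psi_{\Lambda^P}(w)\ge-1/64$. It follows that $\Psi_D(w)\ge-3/64$, so $w$ is not rejected.

Now let $w\sim\Lambda$ be independent of the line-up. After insertion, the $n$ ordered lists are i.i.d. and independent of the position $i$. By (i), they all have mean at most $-\epsilon$, except with probability $1/128$. Theorem 4.2(b) gives
$$\mathbb E_w\Psi_{\Lambda^P}(w)\le-\frac14+\frac2{128}+\frac1{64}.$$
By (ii) and the choice of $D$, we obtain $\mathbb E_w\Psi_D(w)\le-3/16$. On the other hand, $\Psi_D\ge-1$ implies
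$$\mathbb E_w\Psi_D(w)\ge-\tfrac18-\Pr_w[D\text{ rejects }w].$$
The rejection probability is therefore at least $1/16$. ∎

### A.3 Proof of Corollary 4.4

For $z=(s,a,x)$ and an integer $0\le j\le1/\epsilon$, let $w_{z,j}$ consist of $k$ copies of the item $(x,G(z,\cdot)-j\epsilon)$. Its mean is $[PG](z)-j\epsilon$. The family $\mathcal U$ of these lists satisfies $|\mathcal U|<e^\iota$.

Fix $P$, and call a list *bad* if its mean is at most $-\epsilon$. Let $\Lambda$ be uniform on the bad lists not yet rejected, with labels drawn independently from $P$. Both hypotheses of Lemma 4.3 hold. Some certificate therefore rejects a sixteenth of these lists and no list with nonnegative mean. After at most $\lceil16\iota\rceil$ repetitions, every bad list has been rejected.

Let $j(z)$ be the largest $j$ for which none of these certificates rejects $w_{z,j}$. The index $\lfloor[PG](z)/\epsilon\rfloor$ is not rejected. Every index with $j\epsilon\ge[PG](z)+\epsilon$ is rejected. Hence $|j(z)\epsilon-[PG](z)|<\epsilon$, and
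$$Q(z)=\max\{0,(j(z)-1)\epsilon\}$$
satisfies the required inequalities.

Let $\mathcal Q(G)$ collect these functions over all $P\in\mathcal P$. Each is determined by at most $\lceil16\iota\rceil$ certificates. Since $R=O(\iota)$, inequality (1) gives $\log|\mathcal Q(G)|=O(nk\iota^3)$. ∎

### A.4 Proof of Proposition 4.1

In this subsection, $n$ denotes the size of a hiding configuration, with arms $u_j=(\nu_j,g_j)$.

**Part (i).** Suppose $n>d+4\sqrt d/\epsilon$. We find an index $i$ and an unbiased estimator of $\mu_P(u_i)$, based on the other arms, with variance at most $d/(n(n-d))$. By Chebyshev's inequality, its error reaches $\epsilon/2$ with probability below $1/4$. Comparing it with $-\epsilon/2$ then shows that the TV distance in Definition 3.2 exceeds $1/2$, a contradiction. The idle contribution to each mean is known, so we subtract it.

For a linear mixture class, the vector of means lies in a known subspace of $\mathbb R^n$ of dimension at most $d$. Let $\Pi$ be the orthogonal projection onto it, and choose $i$ with $\Pi_{ii}\le d/n$. Every $v$ in the subspace satisfies $v_i=\sum_{j\ne i}a_jv_j$, where $a_j=\Pi_{ij}/(1-\Pi_{ii})$. Moreover,
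$$\sum_{j\ne i}a_j^2=\frac{\Pi_{ii}}{1-\Pi_{ii}}\le\frac d{n-d}.$$
Substituting empirical means for the $v_j$ gives the estimator.

For a linear class, set $\varphi(\bot)=0$, $\Sigma_j=\mathbb E_{\nu_j}\varphi\varphi^\top$ and $\Sigma=\sum_j\Sigma_j$. Work in the range of $\Sigma$, and choose $i$ with $\mathrm{tr}(\Sigma^{-1}\Sigma_i)\le d/n$. Then $\Gamma=\Sigma-\Sigma_i\succeq(1-d/n)\Sigma$. Summing over the pulls $(x',y')$ of the other arms, use the estimator
$$\frac1n\sum_{(x',y')}\mathbb E_{x\sim\nu_i}\big[\varphi(x)^\top\Gamma^{-1}\varphi(x')\,g_i(x,y')\big].$$
It is unbiased by linearity. Its variance is at most $\mathrm{tr}(\Gamma^{-1}\Sigma_i)/n\le d/(n(n-d))$.

**Part (ii).** Put $\beta=d\log_2q$, $n_0=\lceil20\beta/\epsilon\rceil$ and $\eta=\epsilon/(16n_0)$. We may assume $n\ge n_0$. Keep only $n_0$ arms, with $n$ pulls each. On signed measures over $\mathcal Y$, define the translation-invariant seminorm
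$$\|\sigma\|=\max_{j\le n_0,\ x\in\mathcal X,\ t\in\mathcal Y}\Big|\sum_y\sigma(y)g_j(x,y+t)\Big|.$$

For two kernels $P,P'$, let $\rho(x)=\|P(\cdot\mid x)-P'(\cdot\mid x)\|\le2$. Write $\sigma,\sigma'$ for their noise laws and $\tau_x$ for translation by $(\Theta-\Theta')x$. For non-idle inputs, $\rho(x)=\|\tau_x\sigma-\sigma'\|$. Passing from $\tau_{x+x'-x''}\sigma$ to $\tau_{x'-x''}\sigma'$, then to $\tau_{x'}\sigma$, and then to $\sigma'$ gives
$$\rho(x+x'-x'')\le\rho(x)+\rho(x'')+\rho(x').\tag{3}$$

Draw $x_j\sim\nu_j$ independently. Call $i$ *exceptional* if $x_i$ is non-idle and is not a combination of the other non-idle points with coefficients in $\{0,\pm1\}$ summing to one. Distinct sets of exceptional indices of equal size have distinct sums. Their number $J$ thus satisfies $2^J\le(J+1)q^d$, which gives $J\le5\beta$. Fix an index $i$ that is exceptional with probability at most $5\beta/n_0\le\epsilon/4$. Repeated use of (3) shows that, for all $P,P'$,
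$$|\mu_P(u_i)-\mu_{P'}(u_i)|\le\mathbb E_{\nu_i}\rho\le\frac\epsilon2+\sum_{j\ne i}\mathbb E_{\nu_j}\rho.$$
If $P\in\operatorname{supp}\lambda_0$ and $P'\in\operatorname{supp}\lambda_i$, some $j\ne i$ therefore has $\mathbb E_{\nu_j}\rho\ge8\eta$.

We detect this difference with minimum-distance tests (Yatracos, 1985). By Hoeffding's inequality, every noise law is within $\eta$, in the seminorm, of an empirical law on $O(\eta^{-2}(\beta+\log n_0))$ points. There are at most $2^{\beta^2}$ matrices. Hence some $\mathcal P_0$ with $\log|\mathcal P_0|=\tilde O(\beta^2/\eta^2)$ approximates every kernel within $\eta$ at all inputs.

For each pair in $\mathcal P_0$, let $\chi(x,\cdot)$ be a signed test attaining the seminorm of their difference at $x$. For $P,P'$ as above, one of these $|\mathcal P_0|^2$ functions has expectations that differ by at least $4\eta$ on some arm $j\ne i$.

Suppose that $n\ge C\eta^{-2}\log(n_0|\mathcal P_0|)$ for a large constant $C$. With probability at least $0.9$, all empirical means of these functions on the arms $j\ne i$ are within $\eta$ of their expectations. Consider the event that they are all within $\eta$ of their expectations under some $P\in\operatorname{supp}\lambda_0$. It has probability at least $0.9$ under $\lambda_0$ and at most $0.1$ under $\lambda_i$, a contradiction. Thus $n=\tilde O(\beta^2/\eta^4)=\tilde O(\beta^6/\epsilon^8)$.

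**Part (iii).** We use secret sharing (Shamir, 1979). Choose a prime $q\in(100n^2,200n^2]$, and let the non-idle inputs be $[n]$. For each $i\in\{0,\dots,n\}$ and each polynomial $F(t)=it^{n^2}+(\text{lower terms})$ over $\mathbb F_q$, include the kernel that outputs
$$\big(\mathbf 1\{x=i\},\,t,\,F(t)\big),\qquad t\text{ uniform in }\mathbb F_q.$$
Distinct polynomials agree on at most $n^2$ points, which gives the TV separation.

Let $\lambda_i$ fix $i$ and choose the lower coefficients uniformly. Let arm $j$ have input $j$ and payoff equal to the first output bit minus one. Under each prior, the values of $F$ at any $n^2$ distinct points are independent and uniform. The pulls of the arms other than $u_i$ therefore have the same law under $\lambda_0$ and $\lambda_i$. This is a $1$-hiding configuration of size $n$.

**Part (iv).** Take one pull of each arm. At most two of the resulting labels are not implied by the others. Hence, for some $i$, the set $U$ of inputs left undetermined by the other arms' data satisfies $\mathbb E_{\lambda_0}\nu_i(U)\le2/n$.

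Two thresholds consistent with these data give $u_i$ means within $2\nu_i(U)$ of each other. Consider the event that $\nu_i(U)<\epsilon/2$ and that the data agree with a member of $\operatorname{supp}\lambda_0$. It has probability at least $1-4/(n\epsilon)$ under $\lambda_0$, and probability zero under $\lambda_i$. Thus $n\le8/\epsilon$. ∎

## Appendix B Proofs for Section 5

### B.1 Proof of Theorem 5.1

We analyze one run, conditionally on everything before it.

Let $\mathcal C_h$ be the following family of functions $\mathcal Z\times\mathcal Y\to[-1,1]$. It contains every residual $g_h^f$. It also contains every function obtained from $\Psi(w;\ell)$, for $w\in\mathcal U_h$ and a line-up $\ell$ over $\mathcal U_h$, by varying one labeled entry $(z,y)$ of $\ell$ while all candidates and other entries stay fixed. This family does not depend on the data, and $\log|\mathcal C_h|=O(nL)$.

Put $\eta=1/(64nk)\le\epsilon$. Let $\mathcal E$ be the event that, in every block, for all $i$, $h$ and $\chi\in\mathcal C_h$,
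$$m\le|T_i|\le4m,\qquad\Big|\frac1{|T_i|}\sum_{t\in T_i}\big(\chi(z_h^t,y_h^t)-[P_h\chi](z_h^t)\big)\Big|\le\eta.\tag{4}$$

**Lemma B.1.** $\Pr(\mathcal E)\ge1-\epsilon$.

*Proof.* Each $|T_i|$ is binomial with mean $2m$. By the Chernoff bound, it leaves $[m,4m]$ with probability at most $2e^{-m/4}$.

Fix a block, $i$, $h$, $\chi$ and an integer $m'\in[m,4m]$. Consider the sum in (4) over the first $m'$ episodes of $T_i$, or over all of them if there are fewer. Membership in $T_i$ is determined before $y_h^t$ is drawn. This sum is therefore a martingale with at most $m'$ active increments, each lying in a conditional interval of length two. By the Azuma–Hoeffding inequality, it exceeds $\eta m'$ in absolute value with probability at most $2e^{-\eta^2m/2}$. Hence
$$\Pr(\mathcal E^c)\le2BNe^{-m/4}+8mBNH\max_h|\mathcal C_h|\,e^{-\eta^2m/2}.$$
We have $\eta^2m/2\ge2^{-13}CnL$. Since $n,k,H,1/\epsilon\le L$, the logarithm of each prefactor divided by $\epsilon$ is $O(nL+\log C)$. A sufficiently large $C$ proves the lemma. ∎

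**Lemma B.2.** On $\mathcal E$, in every block, $f^*\notin E_b$ and
$$|I_h|/N\le16\big(p_b(E_b)+\epsilon\big)\qquad\text{for all }h.$$

*Proof.* Fix $h$ with $I_h\ne\emptyset$. We check the hypotheses of Lemma 4.3 for $\Lambda_h$ and $P_h$, holding the observed data fixed.

For $i\in I_h$, inequality (4) shows that the average of $[P_hg_h^{f_i}](z_h^t)$ over $T_i$ is at most $-2\epsilon$. By Hoeffding's inequality, a list of $k$ independent draws from $T_i$ has mean above $-\epsilon$ with probability at most $e^{-k\epsilon^2/2}\le1/(128n)$. This is hypothesis (i).

For hypothesis (ii), fix $w\in\mathcal U_h$ and condition on the pool indices of the $n-1$ lists in the line-up. Its $(n-1)k$ labeled entries are then independent, and each is a uniform draw from the data of one set $T_i$. Replace their labels by fresh draws from $P_h$, one entry at a time. With all other entries fixed, the score is a function in $\mathcal C_h$ of the entry being replaced. By (4), each replacement changes the expected score by at most $\eta$. The total change is at most $nk\eta=1/64$.

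Lemma 4.3 and (2) now give $f^*\notin E_{h,D_h}$. By induction over blocks, $f^*$ keeps positive weight, so the replacement in step 5 never occurs.

Lemma 4.3 also shows that $D_h$ rejects a list from $\Lambda_h$ with probability at least $1/16$. Hence at least $|I_h|/16$ indices satisfy $f_i\in E_{h,D_h}$. The guarantee in step 1 holds for every certificate, including $D_h$. Therefore
$$p_b(E_b)\ge p_b(E_{h,D_h})\ge\frac{|I_h|}{16N}-\epsilon.\qquad∎$$

**Lemma B.3.** Let $\Delta_b=v_b(f^*)-\mathbb E_{f\sim p_b}v_b(f)$. On $\mathcal E$,
$$\sum_b\Delta_b\le2\epsilon B,\qquad\sum_bp_b(E_b)\le3\epsilon B.$$

*Proof.* Let $W_b=\sum_f\omega_b(f)$. For $v\in[0,1]$ we have $1\le e^{\epsilon v}\le1+\epsilon v+\epsilon^2$. Thus
$$W_{b+1}/W_b\le1+\epsilon\,\mathbb E_{p_b}v_b+\epsilon^2-p_b(E_b).$$
Since $f^*$ survives, $\log W_{B+1}\ge\epsilon\sum_bv_b(f^*)$. Taking logarithms and summing gives
$$\epsilon\sum_b\Delta_b+\sum_bp_b(E_b)\le\log|\mathcal F|+\epsilon^2B\le2\epsilon^2B.$$
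The first claim follows from $p_b(E_b)\ge0$, and the second from $\Delta_b\ge-1$. ∎

*Proof of Theorem 5.1.* Under $\pi^f$, the conditional mean of $Q_h^f(z_h)$ given $s_h$ is $V_h^f(s_h)$. Telescoping gives
$$V_1^f(s)-V_1^{\pi^f}(s)=-H\,\mathbb E^{\pi^f}\Big[\sum_hg_h^f(z_h,y_h)\ \Big|\ s_1=s\Big].$$
The index $i_t$ is drawn after $s_1^t$ is fixed. Together with (2), this yields
$$\mathbb E\,\mathrm{Regret}(K_0)\le2\epsilon H^2K_0+\mathbb E[\Xi_1+\Xi_2],$$
where, with the pool of the block containing $t$,
$$\Xi_1=\sum_t\Big[V_1^{f^*}(s_1^t)-\frac1N\sum_iV_1^{f_i}(s_1^t)\Big],\qquad\Xi_2=-H\sum_{t,h}g_h^{f_{i_t}}(z_h^t,y_h^t).$$

Assume $\mathcal E$. The guarantee in step 1 holds at every state, so Lemma B.3 gives
$$\Xi_1\le2mNH\sum_b(\Delta_b+\epsilon)\le3\epsilon HK_0.$$
For each block and stage, the definition of $I_h$, inequality (4) and Lemma B.2 give
$$-\sum_{t\text{ in block }b}g_h^{f_{i_t}}(z_h^t,y_h^t)\le3\epsilon\cdot2mN+4m|I_h|\le2mN\big(35\epsilon+32p_b(E_b)\big).$$
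Summing and applying Lemma B.3 yields $\Xi_2\le131\epsilon H^2K_0$.

Outside $\mathcal E$, we still have $\Xi_1+\Xi_2\le2H^2K_0$. By Lemma B.1, a complete run has expected regret at most $138\epsilon H^2K_0$. A final incomplete run costs at most $HK_0$. Finally,
$$K_0=O(n^4k^2L^4/\epsilon^4)=O(H^4n^8k^6\iota^{12}/\epsilon^4).\qquad∎$$

### B.2 Proof of Theorem 5.4

Take an $\epsilon$-hiding configuration of size $4K$. Add a *safe arm* with idle input and constant payoff $-\epsilon/2$, and use rewards $(1+g)/2$. Fix an algorithm, and let $F$ be the fraction of rounds in which it plays the safe arm.

Under $\lambda_0$, some arm $u_i$ is pulled with probability at most $1/4$. Let
$$F'=F\cdot\mathbf 1\{u_i\text{ is never pulled}\}.$$
This is a function of the algorithm's randomness and the first $K$ pulls of each other arm. By Definition 3.2,
$$\mathbb E_{\lambda_i}F\ge\mathbb E_{\lambda_i}F'\ge\mathbb E_{\lambda_0}F'-\tfrac12\ge\mathbb E_{\lambda_0}F-\tfrac34.$$
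So either $\mathbb E_{\lambda_0}(1-F)\ge1/8$ or $\mathbb E_{\lambda_i}F\ge1/8$.

Under $\lambda_0$, every pull of an arm other than the safe arm costs at least $\epsilon/4$. Under $\lambda_i$, every pull of the safe arm costs at least $\epsilon/4$. One of the two priors therefore gives expected regret at least $\epsilon K/32$, and so does some kernel in its support. ∎

## Appendix C Proofs for Section 6

### C.1 Proof of Theorem 6.1

Let $\delta_t=V^*(s_t)-Q^*(s_t,a_t)\in[0,\bar H]$, where $Q^*$ is the optimal discounted action-value function. Telescoping gives
$$\mathbb E\big[V^*(s_t)-V_t^\pi(s_t)\big]=\sum_{j\ge0}\gamma^j\,\mathbb E\delta_{t+j}.$$
Hence
$$\mathbb E\,\mathrm{Regret}_\gamma(T)\le\bar H\sum_{t\le T}\mathbb E\delta_t+\bar H^3.\tag{5}$$

Write $U^\pi$ and $U^*$ for the first-stage values in $M'$. Consider an episode that starts at $s$ and uses $\pi$. Its $h$-th step is real with probability $\gamma^{h-1}$, as decided by the agent's independent coins. Telescoping again, the expected sum of the gaps over its real steps is
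$$V^*(s)-U^\pi(s)-\gamma^H\,\mathbb E^\pi V^*(s_{H+1}),$$
where the last expectation is in the original MDP. Since $V^*(s)\le U^*(s)+\gamma^H\bar H$ and $\gamma^H\le\epsilon$, this is at most $U^*(s)-U^\pi(s)+\epsilon\bar H$.

Gaps are nonnegative, and the first $T$ real steps lie within the first $T$ episodes. Theorem 5.1 therefore gives
$$\sum_{t\le T}\mathbb E\delta_t\le140\epsilon H^2T+HK_0+\epsilon\bar HT.$$
Substituting into (5) and using $\bar H\le H\le K_0$ completes the proof. ∎

### C.2 Proof of Corollary 6.2

Assume (a). Theorem 5.1 with $\epsilon=\alpha/(280H^2)$ gives average regret at most $\alpha$ for $K\ge2HK_0/\alpha$. This proves (c). In Theorem 6.1, some $\epsilon$ that is polynomially small in $\alpha/\bar H$ satisfies $141\epsilon H^3\le\alpha/2$. This proves (d).

Both (c) and (d) imply (b), by taking one state and $H=1$ or $\gamma=0$.

Assume (b), and put $\alpha=\epsilon/64$. The required number of rounds depends only polylogarithmically on the number of arms. Hence some $K\le\mathrm{poly}(d,1/\epsilon)$ suffices for every bandit with $4K+1$ arms. By Theorem 5.4, $\mathfrak h(\epsilon)<4K$, which is (a). ∎
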